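\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FF}{{\mathbb F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\pp}{{\mathfrak p}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Pf}{Pf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{frontmatter}

\title{Symmetric and skew-symmetric block Kronecker linearizations of even grade:
weakest hypotheses and optimal sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n\times n$ symmetric and skew-symmetric matrix polynomials of even grade $d$, the strong
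block Kronecker linearizations of Fa\ss bender, P\'erez and Shayanfar require a nonsingular
leading or trailing coefficient. We embed these pencils in a larger family. Over any infinite
field, it provides a structure-preserving strong linearization of every such polynomial, regular
or singular, from which eigenvectors, minimal bases and minimal indices can be recovered. In the
skew-symmetric case it contains a fixed $dn\times dn$ template that is a strong linearization as
soon as one principal submatrix of order $n-2$ of the leading coefficient is nonsingular.
We then prove that the family is optimal among all algebraic formulas. Over an algebraically
closed field, a structured template of size $N$ that linearizes every regular polynomial outside
a hypersurface $c=0$ satisfies $N+\deg c\ge (d+1)n$ in the symmetric case, and
$N+2\deg c\ge (d+1)n-2$ in the skew-symmetric case. The family attains both bounds throughout
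their nontrivial range. It follows that skew-symmetric companion forms of even grade exist only
for $n\le2$. Exactly $dn+1$ templates are needed to linearize all regular symmetric polynomials
strongly, and exactly $dn/2+1$ for the regular skew-symmetric ones when $n\ge4$.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let
\[
P(\lambda)=\sum_{i=0}^d P_i\lambda^i,\qquad P_0,\dots,P_d\in\FF^{n\times n},
\]
be a symmetric or skew-symmetric matrix polynomial over a field $\FF$. Its eigenvalue problem is
usually solved through a strong linearization, and one would like this pencil to have the
structure of $P$ and to be built directly from its coefficients.

Fa\ss bender, P\'erez and Shayanfar \cite{FPS} obtained such pencils from the block minimal bases
pencils of \cite{DLPV}. For odd $d$ their construction needs no hypothesis; see also \cite{DPV}.
For even $d$ it needs $P_d$ or $P_0$ to be nonsingular, and hence $P$ to be regular. Similar
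conditions are imposed on the block-symmetric Fiedler-like pencils in \cite{Bueno}.

Several other approaches to even grade are known. The pencils in $\mathbb{DL}(P)$ \cite{DL} are
strong linearizations of regular polynomials under an eigenvalue exclusion condition. They never
linearize a singular polynomial, although Dopico and Noferini \cite{DN} showed that its spectral
data can still be extracted from them. Skew-symmetric strong linearizations of regular
polynomials are also studied in \cite{Skew}. Trimmed linearizations \cite{BMX} and strongly
minimal linearizations \cite{DQV} use rank-revealing reductions and apply to singular
polynomials, but in general they change the infinite elementary divisors. Finally, an even-grade
polynomial can be regarded as having grade $d+1$, as in \cite{DDD}. This gives a pencil of size
$(d+1)n$ that is a linearization, but is not strong for the grade $d$.

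On the negative side, De Ter\'an, Dopico and Mackey \cite[Section 7]{DDM} used the Index Sum
Theorem to rule out structured companion forms of even grade. Their obstruction is a parity count
for polynomials with an odd number of right minimal indices. Nonexistence is often quoted without
restriction \cite{DDD,DHP}, but this count says nothing about regular polynomials, nor about
skew-symmetric polynomials of even size. It also does not show how much must be assumed about $P$,
or how large a pencil must be if less is assumed.

This work answers these questions. For even $d$ we obtain the following results.
\begin{itemize}
\item[(i)] Every symmetric, skew-symmetric or Hermitian polynomial over an infinite field has
explicit structured strong linearizations of block Kronecker type, with simple recovery rules
(Corollary \ref{cor:all} and Theorem \ref{thm:recovery}). For skew-symmetric polynomials of even
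size, the hypothesis $\det P_d\ne0$ can be replaced by $\rank P_d\ge n-2$, with a pencil of size
$dn$ that is formed without arithmetic (Theorem \ref{thm:family}).
\item[(ii)] The size $N$ of any structured template and the degree of its nonsingularity
condition $c(P)\neq0$ obey the sharp inequalities stated in the abstract
(Theorem \ref{thm:main}). The entries of the template may be arbitrary polynomials in the entries
of $P$ and in $1/c$. Thus the condition of \cite{FPS} has the least possible degree in the
symmetric case, but not in the skew-symmetric case.
\item[(iii)] We determine, for every $n$, whether a structured companion form exists
(Theorem \ref{thm:companion}), and the exact number of templates needed to treat all regular
polynomials (Theorem \ref{thm:count}).
\item[(iv)] For real symmetric, complex symmetric and Hermitian polynomials, not even a
continuous rule can produce structured strong linearizations of all regular polynomials
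(Theorem \ref{thm:continuous}).
\end{itemize}
The mere existence of a structured strong linearization in (i) could be deduced from canonical
forms, so the point there is the explicit form and the recovery rules. The construction uses the
bordering device of \cite{FPS}, a rank compression in the spirit of \cite{BMX,DQV}, and Kronecker
blocks of two different sizes. The main result is (ii).

Section \ref{sec:basic} fixes the notation, and Section \ref{sec:pencils} treats block Kronecker
pencils with blocks of unequal sizes. The new family is introduced in Section \ref{sec:family},
and its optimality is proved in Section \ref{sec:optimal}. Section \ref{sec:hermitian} deals with
Hermitian polynomials and with continuous constructions, Section \ref{sec:recovery} gives the
recovery procedures, and Section \ref{sec:conclusions} concludes.

\section{Notation and auxiliary results}\label{sec:basic}

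Throughout, $d=2t\ge2$. We set $\sigma=1$ in the symmetric case and $\sigma=-1$ in the
skew-symmetric case, and we call a matrix \emph{structured} if it belongs to the class under
consideration. Skew-symmetric matrices are required to have zero diagonal, so characteristic two
is allowed. Structure is preserved by congruences and by Schur complements of principal
submatrices. A structured matrix of rank $\rho$ has a nonsingular principal submatrix $S$ of order
$\rho$ and is congruent to $S\oplus0$. In the skew-symmetric case $\rho$ is even. The empty matrix
has determinant and Pfaffian $1$.

We write $\cS_n$ for the space of structured $n\times n$ polynomials of grade $d$, that is, of
degree at most $d$. Pencils have grade $1$. For a polynomial $P$ of grade $g$ we put
$\rev P(\lambda)=\lambda^gP(1/\lambda)$. The rank and the \emph{nullity} of $P$ are taken over
$\FF(\lambda)$. A pencil $\cL$ is a \emph{linearization} of $P$ if it is unimodularly equivalent
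to $I_s\oplus P$ for some $s\ge0$. It is \emph{strong} if, in addition, $\rev\cL$ is a
linearization of $\rev P$. A linearization is strong if and only if it has the same infinite
elementary divisors as $P$ \cite[Theorem 4.1]{DDM}.

The left and right minimal indices of a structured polynomial coincide, and we list them once. A
minimal basis has full rank at every point of $\overline\FF$ \cite{Forney}. Let $P$ be structured,
with grade $g$, rank $r$ and minimal indices $\eta_i$. The Index Sum Theorem \cite{DDM} states that
\begin{equation}\label{eq:indexsum}
gr=\delta_{\rm fin}(P)+\delta_\infty(P)+2\sum_i\eta_i,
\end{equation}
where $\delta_{\rm fin}$ and $\delta_\infty$ are the sums of the degrees of the finite and the
infinite elementary divisors. In particular, a strong linearization of a regular $P\in\cS_n$ has
size $dn$.

When convenient we identify $P$ with the binary form $\sum_i P_ix_1^ix_2^{d-i}$, and likewise for
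pencils. The composition $P\circ g$ with $g\in GL_2(\FF)$ is then a M\"obius transform of $P$.

\begin{lemma}[{\cite[Sections 7 and 8]{Mobius}}]\label{lem:mobius}
The polynomials $P$ and $P\circ g$ have the same minimal indices. If $\cL$ is a strong
linearization of $P$, then $\cL\circ g$ is a strong linearization of $P\circ g$.
\end{lemma}

The next two facts are needed only for skew-symmetric polynomials of odd size. They are the
unmixedness theorem and a consequence of Wiebe's theorem; see \cite[Sections 2.1 and 2.3]{BH}.

\begin{lemma}\label{lem:CA}
Let $\cO$ be a regular local ring, and let $J=(f_1,\dots,f_m)$ be a proper ideal of height $m$.
\begin{itemize}
\item[\rm(a)] Every associated prime of $J$ has height $m$.
\item[\rm(b)] If $x_1,\dots,x_m$ generate the maximal ideal and $f=\Theta x$ with
$\Theta\in\cO^{m\times m}$, then $\det\Theta\notin J$.
\end{itemize}
\end{lemma}

\section{Block Kronecker pencils with blocks of unequal sizes}\label{sec:pencils}

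For $j\ge0$ let
\[
L_j(\lambda)=\begin{bmatrix}-1&\lambda\\&\ddots&\ddots\\&&-1&\lambda\end{bmatrix}
\in\FF[\lambda]^{j\times(j+1)},\qquad
\Lambda_j(\lambda)=\begin{bmatrix}\lambda^j&\cdots&\lambda&1\end{bmatrix}^T .
\]
Given nonnegative integers $e_1,\dots,e_m$, called \emph{weights}, put
$K=\bigoplus_iL_{e_i}$, $\Lambda=\bigoplus_i\Lambda_{e_i}$ and $D=\diag(\lambda^{e_i})$.
Let $H$ be a structured $m\times m$ polynomial with
\begin{equation}\label{eq:weights}
\deg H_{ij}\le e_i+e_j+1\qquad\text{for all }i,j .
\end{equation}
Then there is a structured pencil $M$ with $\Lambda^TM\Lambda=H$, and it can be written down
without arithmetic. Partition $M$ into blocks $M_{ij}$ of size $(e_i+1)\times(e_j+1)$, and write
$H_{ij}=\sum_\nu h_\nu\lambda^\nu$. For $i<j$, place
\[
\lambda h_{e_i+e_j+1}+h_{e_i+e_j},\quad h_{e_i+e_j-1},\quad\dots,\quad h_0
\]
along the first row and then down the last column of $M_{ij}$, put zeros elsewhere, and set
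$M_{ji}=\sigma M_{ij}^T$. For $i=j$, take
$M_{ii}=\diag(\lambda h_{2e_i+1}+h_{2e_i},\dots,\lambda h_1+h_0)$.

For any structured pencil $M$ with $\Lambda^TM\Lambda=H$, we say that the structured pencil
\begin{equation}\label{eq:pencil}
\cL=\begin{bmatrix}M&K^T\\ \sigma K&0\end{bmatrix},\qquad\text{of size }\sum_i(2e_i+1),
\end{equation}
is \emph{associated with} $H$ and the weights $e_i$. It is a block minimal bases pencil in the
sense of \cite{DLPV}, and the following lemma adapts the arguments of that paper.

\begin{lemma}\label{lem:weighted}
Let $\cL$ be as in \eqref{eq:pencil}.
\begin{itemize}
\item[\rm(a)] $\cL$ is a linearization of $H$, and $\rev\cL$ is a linearization of
$\widetilde H=\lambda DH(1/\lambda)D$.
\item[\rm(b)] There is a matrix polynomial $C$ such that $u\mapsto z=(\Lambda u,Cu)$ is a
bijection from the null vectors of $H$ onto those of $\cL$. This holds for polynomial vectors, and
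also after evaluation at any $\lambda_0\in\overline\FF$. For polynomial null vectors,
$\deg z=\max_i(e_i+\deg u_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Deleting the last column of each block of $K$ leaves a unimodular matrix. Hence $KV=I$ for a
matrix polynomial $V$ whose rows in the deleted positions vanish. The rows of $\Lambda$ in these
positions form $I_m$, so $[\Lambda\ \ V]$ is unimodular. Since $K\Lambda=0$, congruence by
$[\Lambda\ \ V]\oplus I$ transforms $\cL$ into
\[
\begin{bmatrix}H&\Lambda^TMV&0\\V^TM\Lambda&V^TMV&I\\0&\sigma I&0\end{bmatrix}.
\]
This matrix is unimodularly equivalent to $I\oplus H$. It also gives the bijection in (b), with
$C=-V^TM\Lambda$. If $Hu=0$, then $K^TCu=-M\Lambda u$. The leading coefficient of $K^T$ has full
column rank, so $\deg Cu\le\deg\Lambda u$, and the degree formula follows.

Reversing the order of the rows and the columns in each block turns $\rev K$ into $-K$.
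Reversing the rows in each block turns $\Lambda(1/\lambda)D$ into $\Lambda$. Thus $\rev\cL$ is
congruent to a pencil associated with $\widetilde H$, which completes the proof of (a).
\end{proof}

\section{Modified block Kronecker pencils associated with even-grade matrix polynomials with
arbitrary leading coefficients}\label{sec:family}

\begin{definition}\label{def:family}
Let $P\in\cS_n$, and let $k,\ell\ge0$ satisfy $k+\ell\le n$. The pair $(k,\ell)$ is
\emph{admissible} for $P$ if the leading principal submatrix $S$ of order $k$ of $P_d$ is
nonsingular and the leading principal submatrix of order $k+\ell$ has rank $k$. Let $A$ be the
$n\times n$ matrix obtained by padding the latter submatrix with zeros, and let $B$ consist of the
first $k$ rows of $A$. We denote by $\cL_{k,\ell}$ any pencil associated with
\begin{equation}\label{eq:H}
H=\begin{bmatrix}-S&\lambda^tB\\ \sigma\lambda^tB^T&P-\lambda^dA\end{bmatrix}
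\end{equation}
and the weights
\[
(\underbrace{0,\dots,0}_{k},\underbrace{t-1,\dots,t-1}_{k+\ell},
\underbrace{t,\dots,t}_{n-k-\ell}).
\]
\end{definition}

Condition \eqref{eq:weights} holds because the last $n-k-\ell$ columns of $B$ vanish and the
leading block of order $k+\ell$ of $P-\lambda^dA$ has degree less than $d$. The rank condition
says that
\begin{equation}\label{eq:A}
A=\sigma B^TS^{-1}B .
\end{equation}
When $S$ is nonsingular, the rank condition is automatic in three situations: if $\ell=0$, if
$k=\rank P_d$, and if $\ell=1$ in the skew-symmetric case, where ranks are even.

Up to a permutation, the pencils $\cL_{n,0}$ are the modified block Kronecker pencils of
\cite{FPS}, and the pencils $\cL_{0,0}$ are the ordinary ones for the grade $d+1$. We illustrate an
intermediate case before stating the general result.

\begin{example}\label{ex:skew}
Let $P$ be a $4\times4$ skew-symmetric quadratic with entries $a_{ij}\lambda^2+q_{ij}$, where
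$\deg q_{ij}\le1$. If $a_{12}\ne0$, one choice of $\cL_{2,1}$ is
\[
\left[\begin{array}{cc|ccccc|c}
0&-a_{12}&0&\lambda a_{12}&\lambda a_{13}&0&0&0\\
a_{12}&0&-\lambda a_{12}&0&\lambda a_{23}&0&0&0\\ \hline
0&\lambda a_{12}&0&q_{12}&q_{13}&\lambda a_{14}&q_{14}&0\\
-\lambda a_{12}&0&-q_{12}&0&q_{23}&\lambda a_{24}&q_{24}&0\\
-\lambda a_{13}&-\lambda a_{23}&-q_{13}&-q_{23}&0&\lambda a_{34}&q_{34}&0\\
0&0&-\lambda a_{14}&-\lambda a_{24}&-\lambda a_{34}&0&0&-1\\
0&0&-q_{14}&-q_{24}&-q_{34}&0&0&\lambda\\ \hline
0&0&0&0&0&1&-\lambda&0
\end{array}\right].
\]
By the next theorem this is a strong linearization of $P$, even if $P_2$ and $P_0$ are both
singular or $P$ itself is singular.
\end{example}

\begin{theorem}\label{thm:family}
Let $\FF$ be any field, and let $(k,\ell)$ be admissible for $P\in\cS_n$.
\begin{itemize}
\item[\rm(a)] $\cL_{k,\ell}$ is a structured linearization of $P$ of size $(d+1)n-k-2\ell$.
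\item[\rm(b)] Let $G$ be the Schur complement of the leading $k\times k$ block in $\rev P$, and
let $\Delta_0=I_\ell\oplus\lambda I_{n-k-\ell}$. Then $\cL_{k,\ell}$ is strong if and only if $G$
and $\lambda^{-1}\Delta_0G\Delta_0$ have the same elementary divisors at $0$.
\item[\rm(c)] $\cL_{k,\ell}$ is strong if $k=\rank P$. It is also strong if $P$ is skew-symmetric
and $(k,\ell)=(n-2,1)$, in which case its size is $dn$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:A}, the Schur complement of the constant nonsingular block $-S$ in $H$ is $P$. So $H$
is unimodularly equivalent to $I_k\oplus P$, and Lemma \ref{lem:weighted} shows that
$\cL_{k,\ell}$ is a linearization of $P$. Its size is $k+(d-1)(k+\ell)+(d+1)(n-k-\ell)$. This
proves (a).

Put $\Delta=I_k\oplus\Delta_0$. Since $B\Delta=B$, the polynomial $\widetilde H$ of
Lemma \ref{lem:weighted} is
\[
\widetilde H=\begin{bmatrix}-\lambda S&B\\ \sigma B^T&\lambda^{-1}\Delta(\rev P-A)\Delta\end{bmatrix}.
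\]
The leading $2k\times2k$ block of $\widetilde H(0)$ has the form
$\left[\begin{smallmatrix}0&S\\S&*\end{smallmatrix}\right]$ and is nonsingular. Therefore
$\widetilde H$ has the same elementary divisors at $0$ as the Schur complement $\widetilde G$ of
its leading $2k\times 2k$ block. We compute $\widetilde G$ in two steps over $\FF(\lambda)$. By
\eqref{eq:A} and $\Delta A\Delta=A$, eliminating $-\lambda S$ leaves
$\lambda^{-1}\Delta(\rev P)\Delta$. Eliminating the leading $k\times k$ block of this matrix leaves
$\widetilde G=\lambda^{-1}\Delta_0G\Delta_0$. On the other hand, $\rev P$ and $G$ have the same
elementary divisors at $0$, because $S$ is nonsingular. This proves (b).

If $k=\rank P$, then $G=\widetilde G=0$. In the second case of (c) we have
$G=\left[\begin{smallmatrix}0&g\\-g&0\end{smallmatrix}\right]$ and $\Delta_0=\diag(1,\lambda)$, so
$\widetilde G=G$.
\end{proof}

For even $n$, every skew-symmetric $P_d$ of rank at least $n-2$ has a nonsingular principal
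submatrix of order $n-2$; if the rank is $n$, expand the Pfaffian along a row. So the second case
of (c) applies to all such polynomials after a permutation. The first case allows us to drop every
assumption on the coefficients.

\begin{corollary}\label{cor:all}
Let $P\in\cS_n$ have rank $r$ and nullity $p=n-r$. Suppose that some $\mu\in\FF\cup\{\infty\}$ is
not an eigenvalue of $P$, which is always the case if $|\FF|\ge dr$. For each $\ell=0,\dots,p$,
the following steps produce a structured strong linearization of $P$ of size $dn+p-2\ell$.
\begin{enumerate}
\item Put $P^\mu(\lambda)=\lambda^dP(\mu+1/\lambda)$, or $P^\mu=P$ if $\mu=\infty$.
\item Permute rows and columns simultaneously so that the leading principal submatrix of order $r$
of the coefficient of $\lambda^d$ in $P^\mu$ is nonsingular.
\item Form $\cL_{r,\ell}=\lambda X_1+X_0$ for $P^\mu$. Return $X_1+(\lambda-\mu)X_0$, or
$\cL_{r,\ell}$ itself if $\mu=\infty$.
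\end{enumerate}
In particular, $P$ has a structured strong linearization of size $dn$ if and only if $p$ is even.
\end{corollary}

\begin{proof}
By \eqref{eq:indexsum}, $P$ has at most $dr$ eigenvalues. The coefficient of $\lambda^d$ in
$P^\mu$ is $P(\mu)$, or $P_d$ if $\mu=\infty$. It has rank $r$, so step 2 is possible and every
pair $(r,\ell)$ is admissible. Now apply Theorem \ref{thm:family}(c) and Lemma \ref{lem:mobius}.
The size is $dn$ when $\ell=p/2$. The converse is the parity count of \cite{DDM}: if a structured
strong linearization of size $dn$ exists, then \eqref{eq:indexsum} for the pencil and for $P$ shows
that $(dn-p)-dr=(d-1)p$ is even.
\end{proof}

\section{Optimal sizes and optimal nonsingularity conditions}\label{sec:optimal}

In this section $\FF$ is algebraically closed, of any characteristic. The results therefore apply
to any formula over a smaller field that remains valid over its algebraic closure. We write
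$\FF[\cS_n]$ for the ring of polynomials in the independent entries of $P_0,\dots,P_d$.

\begin{definition}\label{def:template}
A \emph{template} of size $N$ is a pair $(\cL,c)$, where $0\ne c\in\FF[\cS_n]$ and $\cL$ is a
structured $N\times N$ pencil whose coefficients have entries in $\FF[\cS_n][1/c]$. We require
that its value $\cL_P$ be a linearization of $P$ for every regular $P\in\cS_n$ with $c(P)\ne0$. In
the skew-symmetric case with $n$ odd there are no regular polynomials, and we require this for
every $P$ with $c(P)\ne0$. The template is \emph{strong} if all these linearizations are strong.
Its \emph{order} is the least degree of a monomial of $c$.
\end{definition}

The order is at most $\deg c$. Every structured companion form \cite{DDM}, and every structured
generalized companion pencil \cite{DHP}, is a strong template with $c=1$. The following theorem is
the main result of the paper.

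\begin{theorem}\label{thm:main}
Let $(\cL,c)$ be a template of size $N$ and order $\kappa$.
\begin{itemize}
\item[\rm(a)] In the symmetric case,
\[
N+\kappa\ge(d+1)n.
\]
For each $\kappa=0,\dots,n$, equality holds for $\cL_{\kappa,0}$ with $c=\det S$.
\item[\rm(b)] In the skew-symmetric case, if $n$ is even or $2\kappa\le n-3$, then
\[
N+2\kappa\ge(d+1)n-2.
\]
For each $\kappa$ with $0\le 2\kappa\le n-2$, equality holds for $\cL_{2\kappa,1}$ with $c=\Pf S$.
\end{itemize}
\end{theorem}

\subsection{The derivative of a template at a singular polynomial}

We shall see that a template of small order must be defined at a singular polynomial of a special
form. Its derivative there forces the minimal indices of the pencil to be large.

Fix a template $(\cL,c)$ and a splitting $n=k+p$ with $p\ge1$, and with $p\ge2$ in the
skew-symmetric case. Fix also a nonsingular constant matrix $U$ and a regular $R\in\cS_k$ such that
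\begin{equation}\label{eq:base}
\sum_{a\in\FF}\gamma_a\ge dk,\quad\text{where }\gamma_a=\dim\ker R(a),
\qquad\text{and}\qquad c\bigl(U^T(R\oplus0_p)U\bigr)\ne0 .
\end{equation}
For $Y\in\cS_p$ put
\[
\cM_Y=\cL_{U^T(R\oplus Y)U},\qquad c_0(Y)=c\bigl(U^T(R\oplus Y)U\bigr).
\]
Then $c_0(0)\ne0$. We distinguish two cases.
\begin{itemize}
\item[] \emph{Case I: the structure is symmetric, or $p$ is even.} Here $\cM_Y$ linearizes
$R\oplus Y$ whenever $Y$ is regular and $c_0(Y)\ne0$.
\item[] \emph{Case II: the structure is skew-symmetric and $p$ is odd.} Here $n$ is odd, and
$\cM_Y$ linearizes $R\oplus Y$ whenever $c_0(Y)\ne0$.
\end{itemize}

\begin{lemma}\label{lem:nullity}
The pencil $\cM_0$ has nullity $p$, and $\delta_{\rm fin}(\cM_0)\ge dk$. If $\gamma_a=0$, then
$\dim\ker\cM_0(a)=p$. In Case I, moreover,
\begin{equation}\label{eq:det}
\det\cM_Y(\lambda)=u(Y)\det R(\lambda)\det Y(\lambda)
\end{equation}
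for a unit $u$ of the ring $\mathcal A=\FF[\cS_p][1/c_0]$.
\end{lemma}

\begin{proof}
In Case II the pencil $\cM_0$ linearizes $R\oplus0_p$, and there is nothing to prove. Consider
Case I. The coefficients of $\det\cM_Y(\lambda)$ and of $\det R(\lambda)\det Y(\lambda)$, as
polynomials in $\lambda$, are proportional for a Zariski dense set of $Y$. Hence \eqref{eq:det}
holds with $u$ in the field of fractions of the unique factorization domain $\mathcal A$.

The extreme coefficients $\det Y_0$ and $\det Y_d$ of $\det Y(\lambda)$ are nonzero polynomials in
disjoint sets of variables, so they are coprime. By Gauss's lemma, $u\in\mathcal A$. Suppose that a
prime $h$ of $\mathcal A$ divides $u$. At every zero $Y$ of $h$ with $c_0(Y)\neq0$, the pencil
$\cM_Y$ is singular, so $Y$ cannot be regular, and $\det Y_0=\det Y_d=0$. By the Nullstellensatz,
$h$ divides both determinants, which is impossible. Thus $u$ is a unit.

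Let $W$ be a constant nonsingular structured $p\times p$ matrix, and let $a\in\FF$. For all but
finitely many $\tau\in\FF$, the pencil $\cM_{\tau(\lambda-a)W}$ linearizes
$R\oplus\tau(\lambda-a)W$, so its value at $a$ has a kernel of dimension $\gamma_a+p$. By
semicontinuity of the rank,
\[
\dim\ker\cM_0(a)\ge\gamma_a+p .
\]
If $\gamma_a=0$, then \eqref{eq:det} shows that $\det\cM_{\tau W}(a)$ vanishes to order exactly $p$
at $\tau=0$. This gives $\dim\ker\cM_0(a)\le p$. Hence $\cM_0$ has nullity $p$, and
$\delta_{\rm fin}(\cM_0)\ge\sum_a\gamma_a\ge dk$.
\end{proof}

Let the columns of $Z$ be a minimal basis of the null space of $\cM_0$, with degrees
$\epsilon_1\le\dots\le\epsilon_p$. Define
\[
\Phi(Y)=Z^T\,\frac{\partial\cM_{\tau Y}}{\partial\tau}\Big|_{\tau=0}\,Z .
\]
This is a structured $p\times p$ polynomial that depends linearly on $Y\in\cS_p$, and
\begin{equation}\label{eq:degPhi}
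\deg\Phi(Y)_{ij}\le\epsilon_i+\epsilon_j+1 .
\end{equation}
For $a\in\FF$, let $T_a$ be the linear map $E\mapsto\Phi(E)(a)$ on the space of constant structured
$p\times p$ matrices.

\begin{lemma}\label{lem:T}
If $\gamma_a=0$, then $\Phi(Y)(a)=T_a(Y(a))$ for all $Y\in\cS_p$, and $T_a$ is bijective.
\end{lemma}

\begin{proof}
The columns of $Z(a)$ are a basis of $\ker\cM_0(a)$. Complete them to a nonsingular matrix
$[Z'\ \ Z(a)]$, and denote by $M_{ij}(Y,b)$, $i,j=1,2$, the blocks of
$[Z'\ \ Z(a)]^T\cM_Y(b)[Z'\ \ Z(a)]$. At $(Y,b)=(0,a)$ the block $M_{11}$ is nonsingular and the
other three blocks vanish. So the structured $p\times p$ matrix
\[
\Psi=M_{22}-M_{21}M_{11}^{-1}M_{12}
\]
is defined on a Zariski neighborhood $\Omega$ of $(0,a)$ in $\cS_p\times\FF$. We choose $\Omega$ so
that $R(b)$ is nonsingular on it. Then
\begin{equation}\label{eq:Psi}
\Psi(\tau Y,a)=\tau\,\Phi(Y)(a)+O(\tau^2).
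\end{equation}

Let $Y(a)=0$, and in Case I assume that $Y$ is regular. For all but finitely many $\tau$, the
kernel of $\cM_{\tau Y}(a)$ has dimension $p$, so $\Psi(\tau Y,a)=0$. Therefore $\Phi(Y)(a)=0$. In
Case I the regular polynomials are dense in the subspace $\{Y:Y(a)=0\}$, since it contains
$(\lambda-a)W$. So in both cases $\Phi(Y)(a)$ vanishes on this subspace, and the first assertion
follows by linearity. It remains to prove that $T_a$ is injective.

\emph{Case I.} Compare the coefficients of $\tau^p$ in $\det\cM_{\tau E}(a)$, computed from
\eqref{eq:det} and from \eqref{eq:Psi}. This gives $\det T_a(E)=\beta\det E$, with $\beta\ne0$
independent of $E$. We finish with the classical argument for determinant preservers. Suppose that
$T_a(E_0)=0$ and $E_0\ne0$. In a suitable basis $E_0=S_0\oplus0$ with $S_0$ nonsingular. Choose
$E=0\oplus S_1$ with $S_1$ structured and nonsingular of the complementary order, which is even in
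the skew-symmetric case. Then $T_a(E)=T_a(E+E_0)$, while $\det E=0\ne\det(E+E_0)$. This is a
contradiction.

\emph{Case II.} Let $\cO$ be the local ring of $\cS_p\times\FF$ at $(0,a)$, and let
$m=p(p-1)/2$. Let $y,\psi\in\cO^m$ list the entries above the diagonal of $Y(b)$ and $\Psi(Y,b)$.
The entries of $y$ are part of a coordinate system, so they generate a prime ideal $\pp$ of height
$m$. Let $J$ be the ideal generated by the entries of $\psi$.

For $(Y,b)\in\Omega$, the matrices $Y(\cdot)$ and $\Psi(Y,\cdot)$ have the same local Smith form at
$b$, because $\cM_Y$ linearizes $R\oplus Y$. In particular, $y$ and $\psi$ have the same zeros in
$\Omega$. Hence $\sqrt J=\pp$, and $\psi=\Theta y$ for some $\Theta\in\cO^{m\times m}$.

Now take $Y_X=(\lambda-a)X$, where $X$ is a constant skew-symmetric matrix whose entries above the
diagonal form the vector $x\in\FF^m$. Then
\[
\psi(Y_X,b)=(b-a)\,\Theta(Y_X,b)\,x .
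\]
If $X\ne0$, the local Smith form of $Y_X$ at $a$ has an entry $\lambda-a$. So
$f(x)=\Theta(Y_X,a)x$ is nonzero for all $x\neq0$ in a neighborhood of the origin, and the entries
of $f$ generate an ideal of height $m$ in the local ring of $\FF^m$ at $0$. By
Lemma \ref{lem:CA}(b), $\det\Theta(Y_X,a)$ is not identically zero. The substitution
$(Y,b)=(Y_X,a)$ annihilates $\pp$, and so $\det\Theta\notin\pp$.

It follows that $J\cO_\pp=\pp\cO_\pp$. By Lemma \ref{lem:CA}(a), $J$ is $\pp$-primary, and
therefore $J=\pp$. Thus $y=\Theta'\psi$ for some $\Theta'\in\cO^{m\times m}$. Put $(Y,b)=(\tau E,a)$
in this identity and use \eqref{eq:Psi}. The terms of first order in $\tau$ show that $T_a(E)=0$
implies $E=0$.
\end{proof}

\begin{lemma}\label{lem:size}
We have $\Phi(\lambda^dE)=\lambda^d\Phi(E)$ for constant $E$, and
\begin{equation}\label{eq:eps}
\epsilon_i+\epsilon_j+1\ge d
\end{equation}
for all $i\le j$ in the symmetric case and for all $i<j$ in the skew-symmetric case. Consequently
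$N\ge(d+1)n-k$ in the symmetric case, and $N\ge(d+1)n-k-2$ in the skew-symmetric case.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:T}, the first identity holds at all but finitely many points, and hence
identically. Since $T_a$ is surjective when $\gamma_a=0$, each pair $(i,j)$ in the stated range
has an $E$ with $\Phi(E)_{ij}\ne0$. Then $\deg\Phi(\lambda^dE)_{ij}\ge d$, and \eqref{eq:degPhi}
gives \eqref{eq:eps}.

Recall that $d=2t$. In the symmetric case, \eqref{eq:eps} with $i=j$ gives $\epsilon_i\ge t$, so
$\sum_i\epsilon_i\ge tp$. In the skew-symmetric case it gives $\epsilon_1+\epsilon_2\ge2t-1$.
Hence $\epsilon_i\ge t$ for $i\ge2$, and $\sum_i\epsilon_i\ge tp-1$. Finally,
\eqref{eq:indexsum} for $\cM_0$ and Lemma \ref{lem:nullity} give
$N\ge p+dk+2\sum_i\epsilon_i$, from which both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The cases of equality follow from Theorem \ref{thm:family}(a). For the inequalities, put
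$k=\kappa$ in the symmetric case and $k=2\kappa$ in the skew-symmetric case.

Suppose first that $k\ge n$. Under the hypotheses of the theorem, $\cS_n$ then contains
polynomials with $\det P_d\ne0$ and $c(P)\ne0$. Such a polynomial has $dn$ finite eigenvalues,
counted with multiplicity. So $N\ge dn$, and both inequalities hold.

Now let $k<n$ and $p=n-k$. Note that $p\ge2$ in the skew-symmetric case. Let $v_1,\dots,v_n$ be the
standard basis of $\FF^n$. The space $\cS_n$ has a basis of polynomials $\lambda^\nu E$, where $E$
runs through the rank-one matrices $v_iv_i^T$ and $(v_i+v_j)(v_i+v_j)^T$ in the symmetric case,
and through the rank-two matrices $v_iv_j^T-v_jv_i^T$ in the skew-symmetric case ($i<j$). In the
corresponding coordinates, $c$ still has a monomial of degree $\kappa$. Hence $c$ does not vanish
identically on the span of some set of at most $\kappa$ basis elements.

These elements have a common constant kernel of dimension at least $p$. Their span therefore lies
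in $\{U^T(R\oplus0_p)U:R\in\cS_k\}$ for some nonsingular $U$. So the last condition in
\eqref{eq:base} holds on a nonempty Zariski open set of polynomials $R$. Another nonempty open set
consists of those $R$ for which $\det R$ has $dk$ distinct roots, in the symmetric case, or
$\Pf R$ has $dk/2$ distinct roots, in the skew-symmetric case. Such an $R$ is regular and satisfies
$\sum_a\gamma_a\ge dk$. Choose $R$ in both sets and apply Lemma \ref{lem:size}.
\end{proof}

\subsection{Strong templates and companion forms}

A strong template has size $dn$ whenever regular polynomials exist. Theorems \ref{thm:family}(c)
and \ref{thm:main} thus identify the least possible degree of its nonsingularity condition.

\begin{corollary}\label{cor:order}
Every strong symmetric template has order at least $n$, and $(\cL_{n,0},\det P_d)$ attains this
bound. For even $n$, every strong skew-symmetric template has order at least $n/2-1$, and
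$(\cL_{n-2,1},\Pf S)$ attains this bound.
\end{corollary}

\begin{theorem}\label{thm:companion}
A strong template with $c(0)\ne0$, of any size, exists if and only if the structure is
skew-symmetric and $n\le2$. In that case there is one with $c=1$ whose entries are obtained from
those of $P$ without arithmetic.
\end{theorem}

\begin{proof}
In the skew-symmetric case take the $1\times1$ zero pencil for $n=1$, and $\cL_{0,1}$ for $n=2$.
Corollary \ref{cor:order} excludes the symmetric case, and the skew-symmetric case with even
$n\ge4$.

Let $n\ge3$ be odd, and suppose that a strong skew-symmetric template with $c(0)\neq0$ exists.
Apply the previous subsection with $k=0$ and $U=I$. Let $T(\lambda)$ be the square matrix
polynomial, with rows and columns indexed by the pairs $i<j$, that represents $E\mapsto\Phi(E)$. By
Lemma \ref{lem:T}, $T(a)$ is nonsingular for every $a\in\FF$, so $\det T$ is a nonzero constant.

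Because the template is strong, $Y\mapsto\rev\cL_{\rev Y}$ is also a template defined at $0$. The
columns of $Z(1/\lambda)\diag(\lambda^{\epsilon_i})$ are a minimal basis for its value
$\rev\cL_0$ there. By the identity $\Phi(\lambda^dE)=\lambda^d\Phi(E)$, the corresponding matrix is
\[
\widetilde T(\lambda)=\diag\bigl(\lambda^{\epsilon_i+\epsilon_j+1-d}\bigr)_{i<j}\;T(1/\lambda).
\]
Its determinant is also a nonzero constant, so the exponents sum to zero. By \eqref{eq:eps} they
all vanish. Then
$2\epsilon_1=(\epsilon_1+\epsilon_2)+(\epsilon_1+\epsilon_3)-(\epsilon_2+\epsilon_3)=d-1$, which is
odd. This is a contradiction.
\end{proof}

Since one template is not enough in general, it is natural to ask how many are needed. We say that
the templates $(\cL^{(i)},c_i)$ \emph{cover} a set of polynomials if each polynomial $P$ in the
set satisfies $c_i(P)\ne0$ for some $i$.

\begin{theorem}\label{thm:count}
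The least number of strong templates that cover the regular polynomials in $\cS_n$ is $dn+1$ in
the symmetric case, and $dn/2+1$ in the skew-symmetric case with even $n\ge4$.
\end{theorem}

\begin{proof}
Denote the stated number by $w$. For each $\mu\in\FF$, Corollary \ref{cor:all} with $r=n$ gives a
strong template with $c=\det P(\mu)$, or with $c=\Pf P(\mu)$ in the skew-symmetric case. For
regular $P$, this is a nonzero polynomial in $\mu$ of degree at most $w-1$. So any $w$ distinct
values of $\mu$ give a cover.

For the converse we construct a $w$-dimensional subspace $\mathcal W\subset\cS_n$ whose nonzero
elements are all regular. The ring $\FF[x]$ is a free module over $\FF[\lambda]$, where
$\lambda=x^n$, with basis $1,x,\dots,x^{n-1}$. Multiplication by $f=\sum_{\nu=0}^{dn}f_\nu x^\nu$ has
the Toeplitz matrix
\[
C_f=\Bigl[\sum_{h=0}^df_{hn+i-j}\lambda^h\Bigr]_{i,j=0}^{n-1},
\]
where $f_\nu=0$ outside the range $0\le\nu\le dn$. This polynomial is regular for $f\ne0$, because
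$\FF[x]$ is a domain. Reversing the order of its rows makes it symmetric, and this gives
$\mathcal W$ in the symmetric case. In the skew-symmetric case, form $C_f$ with $n/2$ in place of
$n$, and use the polynomials
$\left[\begin{smallmatrix}0&C_f\\-C_f^T&0\end{smallmatrix}\right]$.

By Theorem \ref{thm:companion}, every strong template has $c(0)=0$. By Krull's height theorem,
fewer than $w$ polynomials that vanish at the origin have a common nonzero zero in $\mathcal W$.
This zero is a regular polynomial that is not covered.
\end{proof}

\section{Hermitian polynomials and continuous constructions}\label{sec:hermitian}

Replace transposition by conjugate transposition of the coefficients, and take
$\mu\in\mathbb R\cup\{\infty\}$. The statements and proofs for the symmetric case in Sections
\ref{sec:pencils} and \ref{sec:family} then hold for Hermitian polynomials. Skew-Hermitian
polynomials reduce to Hermitian ones on multiplication by $\mathrm i$.

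Over $\mathbb R$ and $\mathbb C$, a construction may also use square roots, conjugation or norms,
which Definition \ref{def:template} does not allow. The next result shows that, for the structures
listed there, such operations cannot eliminate the choice of $\mu$ in Corollary \ref{cor:all}. The
obstruction already appears on the rotations of a single polynomial.

\begin{theorem}\label{thm:continuous}
Let $P$ be a regular polynomial of even grade, and assume one of the following.
\begin{itemize}
\item[\rm(a)] $P$ is real symmetric or Hermitian and has a simple eigenvalue in
$\mathbb R\cup\{\infty\}$, and $\Gamma=SO(2)$.
\item[\rm(b)] $P$ is complex symmetric and has a simple eigenvalue, and $\Gamma=SU(2)$.
\end{itemize}
Then there is no continuous map $Q\mapsto\cL_Q$ on $\{P\circ g:g\in\Gamma\}$ such that every
$\cL_Q$ is a strong linearization of $Q$ with the same structure.
\end{theorem}

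\begin{proof}
Suppose that there is one, and put $\cM_g=\cL_{P\circ g}\circ g^{-1}$. By Lemma \ref{lem:mobius},
this is a continuous family of structured strong linearizations of $P$. Since the grade is even,
$P\circ(-g)=P\circ g$, and hence
\[
\cM_{-g}=-\cM_g .
\]
Let the nonzero vector $x$ represent the simple eigenvalue in homogeneous coordinates, and let $y$
be independent of $x$. In case (a) take both vectors real. Write $\star$ for $*$ in case (a) and
for $T$ in case (b). The kernel of $\cM_g(x)$ is a line that depends continuously on $g$. If $z$
spans it, the adjugate of $\cM_g(x)$ is a multiple of $zz^\star$. The function
$s\mapsto\det\cM_g(x+sy)$ has a simple zero at $0$, so Jacobi's formula gives
$z^\star\cM_g(y)z\ne0$.

In case (a) this number is real, and its sign does not depend on the choice of $z$. The sign is a
continuous function on the connected group $SO(2)$ that changes under $g\mapsto-g$. This is
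impossible.

In case (b) the pairs $(g,z)$ with $\cM_g(x)z=0$ and $z^T\cM_g(y)z=1$ form a two-sheeted covering
of $SU(2)$. This group is simply connected, so the covering has a continuous section
$g\mapsto z_g$. We have $z_{-g}=\omega(g)z_g$ with $\omega(g)^2=-1$, and $\omega$ is constant by
continuity. Then $z_g=\omega^2z_g=-z_g$, which is a contradiction.
\end{proof}

\section{Recovery of eigenvectors, minimal bases and minimal indices}\label{sec:recovery}

The field is again arbitrary. The columns of $M$ in $\cL_{k,\ell}$ are divided into $k+n$ blocks,
one for each weight. For a vector $z$ partitioned like the columns of $\cL_{k,\ell}$, let $\Pi z$
consist of the last entries of the blocks numbered $k+1,\dots,k+n$.

\begin{theorem}\label{thm:recovery}
Let $(k,\ell)$ be admissible for $P\in\cS_n$, and let $P$ have rank $r$ and nullity $p$.
\begin{itemize}
\item[\rm(a)] For every $\lambda_0\in\overline\FF$, $\Pi$ maps $\ker\cL_{k,\ell}(\lambda_0)$
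bijectively onto $\ker P(\lambda_0)$.
\item[\rm(b)] If $k=r$ and $\ell\in\{0,p\}$, then $\Pi$ maps every minimal basis of the null space
of $\cL_{k,\ell}$ to a minimal basis of the null space of $P$. The minimal indices of the pencil
are those of $P$ increased by $t$ if $\ell=0$, and by $t-1$ if $\ell=p$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:H} and \eqref{eq:A}, the null vectors of $H$ are the pairs $(w,x)$ with $Px=0$ and
$w=\lambda^tS^{-1}Bx$. Lemma \ref{lem:weighted}(b) now gives (a). It also shows that
$z\mapsto x=\Pi z$ is an isomorphism between the modules of polynomial null vectors, with
\[
\deg z=\max\bigl\{\deg w,\ \max_i(e_{k+i}+\deg x_i)\bigr\}.
\]
Let $p>0$, and let $x\ne0$ have degree $\eta$ and leading coefficient $\xi$. Then $P_d\xi=0$.

If $\ell=p$, then $B$ consists of rows of $P_d$. So $B\xi=0$ and $\deg w\le\eta+t-1$. All the
weights $e_{k+i}$ equal $t-1$, and therefore $\deg z=\eta+t-1$.

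If $\ell=0$, then $\deg w\le\eta+t$. The last $p$ entries of $\xi$ are not all zero, because $S$ is
nonsingular. They have weight $t$, and therefore $\deg z=\eta+t$.

In both cases the isomorphism shifts all degrees by the same constant, which proves (b).
\end{proof}

\begin{remark}{\rm
Consider the pencil of Corollary \ref{cor:all} for a finite $\mu$. Its kernel at an eigenvalue
$\lambda_0$ of $P$ is the kernel of $\cL_{r,\ell}$ at $1/(\lambda_0-\mu)$. This point is finite,
also when $\lambda_0=\infty$. So $\Pi$, followed by the inverse of the permutation in step 2,
recovers the eigenvectors for all finite and infinite eigenvalues. By Lemma \ref{lem:mobius}, the
shifts of the minimal indices in (b) are unchanged. Minimal bases for $P^\mu$ and $\cL_{r,\ell}$
correspond to minimal bases for $P$ and the returned pencil when each vector $x$ is replaced by
$(\lambda-\mu)^{\deg x}x\bigl(1/(\lambda-\mu)\bigr)$.
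}\end{remark}

\section{Conclusions}\label{sec:conclusions}

The pencils $\cL_{k,\ell}$ connect the two constructions of \cite{FPS}: the one of size $dn$, which
needs a nonsingular leading coefficient, and the one of size $(d+1)n$, which needs nothing but is
not strong for the even grade $d$. One rank computation and one M\"obius transformation select from
them a structured strong linearization of any given polynomial. Viewed as fixed templates, they
realize the exact trade-off between size and the degree of the nonsingularity condition. The
skew-symmetric trade-off is better than the symmetric one by two rows and columns, which is why
skew-symmetric companion forms of even grade exist for $n=2$ and for no larger $n$.

Some cases are not covered. Corollary \ref{cor:all} does not apply over a small finite field when
every point of $\FF\cup\{\infty\}$ is an eigenvalue. Theorem \ref{thm:main} gives no bound for
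skew-symmetric templates when $n$ is odd and the order is at least $(n-1)/2$. For formulas that are
valid only on real or Hermitian data we have proved Theorem \ref{thm:continuous}, but no bounds on
the size. We have not studied the numerical stability of the new pencils.

\end{document}
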